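# Learning Auctions from Returning Bidders: The Trade-off Between Revenue and Incentives

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller runs $T$ auctions, each selling $J$ identical items to one bidder from each of $n$ populations, and must learn the value distributions from the bids. Bidders are anonymous and may appear up to $k$ times. Abernethy et al. (2019) hold the gain from a misreport to $\eta$ while losing $\tilde O(n^2/\sqrt T+n^2k/(\eta T))$ revenue per round against Myerson's auction. We show that for fixed $n$ and any $k\ge2$, the optimal loss among mechanisms that run a truthful auction in each round is

$$\tilde\Theta\Big(\frac1{\sqrt T}+\min\Big\{1,\ \frac{k}{\eta T},\ \Big(\frac{k^2}{\eta T^2}\Big)^{1/3}\Big\}\Big).$$

Learning is therefore possible down to $\eta\approx(k/T)^2$, the square of the earlier threshold, and no further. For $\eta\ge\sqrt{k/T}$ our bound is $\tilde O(\sqrt{nJ/T}+Jk/(\eta T))$, which is also optimal in $n$ and $J$. A second mechanism loses $\tilde O(\sqrt{nJ}\,(k/T)^{1/4})$ in every exact perfect Bayesian equilibrium.

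## 1 Introduction

An advertiser who bids today also supplies data for tomorrow's reserve price. If she expects to return, she may give up a profitable purchase to make demand look weak. A seller who learns from bids must therefore balance learning quickly against keeping the bids honest.

Abernethy, Cummings, Kumar, Morgenstern and Taggart [1] study this problem against the benchmark of Myerson's optimal auction. Their first main result (Theorems 13 and 14 there) limits the gain from a misreport to $\eta$. For regular distributions it loses $\tilde O(n^2/\sqrt T+n^2k/(\eta T))$ per round, which is vacuous once $\eta\le k/T$. Their second (Theorems 19 and 20) concerns exact equilibria. It assumes that equilibrium bid distributions change slowly, and its loss bound does not tend to zero.

We improve both results, for arbitrary distributions on $[0,1]$. For the first, we determine the optimal dependence on $k$, $T$ and $\eta$ (Theorems 10–12). For example, with $n$ and $k\ge2$ fixed and $\eta=1/T$, the optimal loss is $\tilde\Theta(T^{-1/3})$. Our bounds match in $n$ and $J$ as well in two ranges of $\eta$. Elsewhere a gap of at most $\tilde O(\sqrt n)$ remains. For the second, we remove the assumption and obtain vanishing loss in every equilibrium (Theorems 13 and 14). We do not claim that this second rate is optimal.

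The main idea is to charge a lie's influence to its immediate cost, price by price. Reporting $b$ instead of $v$ changes the empirical demand only between $b$ and $v$. In our mechanism this matters only in proportion to the chance that those prices are offered later. We arrange that they are offered today with comparable probability. The lie then costs more than it earns, except at prices very close to $v$.

**Related Work** McSherry and Talwar [12] introduced differential privacy as an incentive tool, and Nissim et al. [14] combined it with a strictly truthful mechanism. Huang et al. [10] applied these ideas to learning posted prices and anonymous reserves. Yang et al. [15] learn a single-item Myerson auction with pure privacy and apply it to non-myopic bidders. Some limit on participation or patience is necessary [2].

Huh and Kandasamy [11] obtain exact incentive compatibility for discrete types, assuming that every lie can be penalized by a fixed amount. Theorem 12 shows that exactness is impossible in our setting, where values fill an interval. Deng et al. [4] analyze empirical reserve prices for identically distributed bidders. For bounded regular values and constant $k$, they get loss $\tilde O(T^{-1/3})$ with incentive error $\tilde O(T^{-2/9})$. At that loss our error is $O(1/T)$. They use two-point distributions in a lower bound for their algorithm, and we use the same family against all algorithms.

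Our random prices use a regularized form of the power soft-max of Epasto et al. [6], together with the monopoly interpretation of virtual values [3]. The revenue analysis proves an approximate form of the revenue monotonicity of Devanur et al. [5]. The tail estimates and the statistical part of the lower bound follow Guo et al. [8].

## 2 Model and Preliminaries

**The model** We use the model of [1], with values scaled to $[0,1]$. In each round, one unit-demand bidder from each population $i\in[n]$ draws a fresh value from $D_i$ and submits a bid in $[0,1]$. There are $J\le n$ items per round. Utilities are quasi-linear and add across rounds. The schedule of appearances is fixed in advance. The seller sees populations and bids, but not identities or the schedule. A bidder observes her own allocations and payments.

**Assumption 1.** *Each bidder appears in at most $k\le T$ rounds.*

Throughout, $\eta\in(0,1]$ and

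$$\theta=J/n,\qquad L=\lceil10\ln(2nT/\eta)\rceil .$$

Constants in $O(\cdot)$ are absolute, and a tilde hides powers of $L$.

**Mechanism Design Basics** An auction is *truthful* if bidding one's value is dominant for a one-time bidder, gives nonnegative utility, and payments are nonnegative. A repeated mechanism is *round-wise truthful* if it runs a truthful auction in each round. Its *loss* is the optimal one-round revenue $\mathrm{OPT}(\mathbf D)$ minus its expected average revenue.

The *tail* of $D_i$ is $q_i(p)=\Pr[v_i\ge p]$. For any tail $q$, let $\Pi_q(c)=\sup_{p\ge c}(p-c)q(p)$ be the monopoly profit at cost $c$. Let $\mathrm{top}(z)$ be the sum of the $J$ largest entries of $z$. Order statistics that do not exist are taken to be zero.

**Theorem 2** (Myerson [13]; see [3, 9]). *There are independent random variables $\phi_i\in[0,1]$, the positive parts of the ironed virtual values, such that $\mathrm{OPT}(\mathbf D)=\mathbb E\,\mathrm{top}(\phi)$ and $\mathbb E(\phi_i-c)_+=\Pi_{q_i}(c)$ for all $c\ge0$.*

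The second identity is Myerson's theorem for one buyer and a seller with cost $c$.

**Truthfulness and Dynamic Equilibrium** We use the two notions of Bayesian incentive compatibility (BIC) from [1]. Each must hold for every $\mathbf D$ and every schedule.

**Definition 3.** *A mechanism is $\eta$-utility-approximate BIC if, when all other bids are truthful, no bidder can raise her expected remaining utility by more than $\eta$ by changing her current bid. This must hold at every history and for every value in $[0,1]$.*

Here her earlier bids are arbitrary and her later bids are truthful. This one-round gain is the quantity bounded in the proof of [1, Theorem 13]; see also [4]. An arbitrary strategy then gains at most $k\eta$: make her bids truthful one at a time, starting from the last.

**Definition 4.** *A mechanism is $\eta$-bid-approximate BIC if it has an exact perfect Bayesian equilibrium (PBE) in which bids are within $\eta$ of values at every history.*

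**A Smooth Myerson Auction** Fix an integer $\beta$ with $5L\le\beta\le T$. Given the tail $r$ of a distribution on $[0,1]$ and a cost $c\in[0,1]$, define a density on prices $p\in[c,c+1]$ by

$$f_c(p)=\theta+(p-c)r(p),\qquad \pi_c(p)\propto f_c(p)^\beta .$$

**Definition 5.** *Given tails $\mathbf r=(r_1,\dots,r_n)$ with price densities $\pi_{i,c}$, the auction $\mathcal M(\mathbf r,\beta)$ draws independent uniform seeds $\xi_i\in(0,1)$. Let $P_i(c)$ be the $\xi_i$-quantile of $\pi_{i,c}$. Bidder $i$ has score*

$$\psi_i(b_i)=\sup\{c\in[0,1]:P_i(c)<b_i\},\qquad \sup\emptyset=0 .$$

*Let $C_i$ be the $J$-th largest score of her rivals. She wins if $\psi_i(b_i)>C_i$, and then pays $P_i(C_i)$.*

A *batch* $B$ of size $s$ is a table whose $s$ rows are bid profiles. We write $\mathcal M(B,\beta)$ when $r_i$ is the empirical tail of column $i$. Running this auction requires at most $2n$ inversions of monotone functions, each with a closed form of $O(s)$ terms. Bisection computes these in time polynomial in $n$, $T$ and the number of bits required. We treat the inversions as exact.

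The next three lemmas are proved in Appendices A.1 and A.2.

**Lemma 6.** *Bidder $i$ wins exactly when $b_i>P_i(C_i)$. The auction is feasible and truthful. If $v$ has tail $q$, then $\psi_i(v)$ has no positive atoms, and*

$$\Pr[\psi_i(v)>c]=\mathbb E_{p\sim\pi_{i,c}}\,q(p).\tag{1}$$

**Lemma 7.** *Let $\alpha,y\ge0$. Suppose that for all $i$ and $p\ge0$,*

$$q_i(p)\ge(1-\alpha)r_i(p)-\alpha\theta,\qquad r_i(p)\ge(1-\alpha)q_i(p+y)-\alpha\theta .$$

*Then $\mathcal M(\mathbf r,\beta)$ earns at least $\mathrm{OPT}(\mathbf D)-O(J(\alpha+y+L/\beta))$ on $\mathbf D$.*

**Lemma 8.** *Let $r$ be the empirical tail of $s$ independent draws with tail $q$, where $L/\theta\le s\le T$. With probability at least $1-e^{-L}$, for all $p$,*

$$|r(p)-q(p)|\le\alpha_s(\theta+q(p)),\qquad \alpha_s=6\sqrt{L/(s\theta)} .$$

When this event holds for every population, Lemma 7 applies with $\alpha=\min\{1,\alpha_s\}$ and $y=0$.

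## 3 Utility-Approximate Bayesian Incentive Compatibility

Algorithm 1 doubles its batch size from stage to stage. Within a stage, it doubles the probability of using the new batch size from phase to phase. Today's auction and the auctions that today's bid affects are thus built from batches of the same size, and are used with comparable probabilities.

The algorithm has a parameter $G\in\{1,2k\}$, the number of batches per phase. With $G=2k$, no bidder can know anything about more than half of them. Let $\beta(s)$ be the largest integer $0\le\beta\le s\theta/3$ such that

$$\beta\le\frac{\eta s}{40kL}\quad\text{if }G=1,\qquad\qquad \beta^2(\beta+n)\le\frac{\eta s^2}{1000L^2}\quad\text{if }G=2k.\tag{2}$$

Call $s$ *active* if $s\theta\ge300L$ and $\beta(s)\ge5L$. Set $w_0=0$ and $w_j=2^{j-L}$ for $1\le j\le L$.

> **Algorithm 1.** For stages $s=1,2,4,\dots$ and $j=0,\dots,L$, run phase $(s,j)$ for $Gs$ rounds, stopping after round $T$.
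>
> 1. In each round, choose a source phase. It is $(s,j-1)$ with probability $w_j$, and $(s/2,L)$ otherwise.
> 2. Draw a uniformly random batch $B$ of the source and run $\mathcal M(B,\beta(|B|))$. If the source does not exist or $|B|$ is inactive, sell nothing.
> 3. When the phase ends, partition its bid profiles uniformly at random into $G$ batches of size $s$.

### 3.1 Stability, Truthfulness, and Revenue Guarantees

Fix a population $i$ and run $\mathcal M(B,\beta)$ on fresh truthful bids. Let $U(B)$ be bidder $i$'s expected utility, and let $\mu_B$ be the law of her price $P_i(C_i)$. The following lemma, proved in Appendix A.3, takes the place of a privacy guarantee.

**Lemma 9.** *Let $B$ have size $s$. Obtain $B'$ by changing one entry of column $i$ from $v$ to $b$, and let $I$ be the interval between $v$ and $b$.*

*(a) $|U(B')-U(B)|\le2\beta^2|b-v|/(s\theta)$.*

*(b) Suppose that $\beta\le s\theta/3$, and that the empirical tail $r$ of column $i$ satisfies $q_i\le4r+\theta$ in both batches. Then for every split of $I$ into intervals $I_1,I_2$,*

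$$|U(B')-U(B)|\le\frac{20\beta L}{s}\Big((\beta+1)|I_1|+\mu_B(I_2)+e^{-L}\Big).$$

*(c) Replacing a whole row of $B$ changes the $\mu_B$-measure of any interval in $[0,1]$ by at most $8n\beta/s$.*

Appendix A.4 uses parts (b) and (c) to prove the incentive guarantee.

**Theorem 10.** *For either choice of $G$, Algorithm 1 is round-wise truthful and $\eta$-utility-approximate BIC.*

We now bound the revenue. Write $\Delta=(k^2/(\eta T^2))^{1/3}$.

**Theorem 11.** *With the better choice of $G$, the loss of Algorithm 1 under truthful bidding is*

$$\tilde O\left(\min\left\{\sqrt{\frac{nJ}T}+\frac{Jk}{\eta T},\quad J\Delta+J\sqrt n\,\Delta^{3/2}+\sqrt{\frac{nJk}T}\right\}\right).$$

*Proof.* Define

$$R(s)=\frac J{\sqrt{s\theta}}+\begin{cases}Jk/(\eta s),&G=1,\\ J(\eta s^2)^{-1/3}+J\sqrt{n/\eta}\,/s,&G=2k.\end{cases}$$

A round whose source has batch size $s$ loses $O(L^2R(s))$ in expectation. For active $s$, this follows from (2), because Lemmas 7 and 8 bound the loss by $O(J(\alpha_s+L/\beta(s)+ne^{-L}))$. For inactive $s$, it holds because $L^2R(s)=\Omega(J)$.

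If $T<G$, the bound for this $G$ is trivial. Otherwise every stage that is reached has $s\le T/G$. Since $R(s/2)\le2R(s)$ and $R(1)\ge J$, stage $s$ loses $O(L^3GsR(s))$ in total. The function $sR(s)$ is increasing, and there are $O(L)$ stages. The average loss is therefore $\tilde O(R(T/G))$. The two choices of $G$ give the two bounds. $\square$

### 3.2 A Lower Bound

**Theorem 12.** *Let $k\ge2$ and $\Lambda=\log_2(2/\eta)$. Every round-wise truthful, $\eta$-utility-approximate BIC mechanism has, under truthful bidding from some $\mathbf D$, loss*

$$\Omega\left(\min\Big\{J,\sqrt{\frac{nJ}T}\Big\}+J\min\Big\{1,\ \frac k{\eta T\Lambda},\ \frac\Delta{\Lambda^{1/3}}\Big\}\right).$$

*In particular, exact incentive compatibility forces loss $\Omega(J)$.*

The proof is in Appendix A.5. To compare it with Theorem 11, note that the three conditions $\Delta\le k/(\eta T)$, $\eta\le\sqrt{k/T}$ and $\Delta\ge\sqrt{k/T}$ are equivalent, and that the loss never exceeds $J$. The two bounds therefore always agree within $\tilde O(\sqrt n)$. They agree up to logarithms when $\eta\ge\sqrt{k/T}$, and when $\sqrt{nk/(JT)}\le\Delta\le1/n$.

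## 4 Bid-Approximate Bayesian Incentive Compatibility

In an exact equilibrium, bidders may react to one another's past bids. We prevent this by learning only from rounds in which no bidder's observation depends on another's bid.

### 4.1 A mechanism with a separate learning period

A *random offer* picks $J$ bidders uniformly, draws a uniform price in $[0,1]$, and sells to each chosen bidder whose bid reaches it. This is the strictly truthful mechanism of [1]. Bidding $b$ with value $v$ costs $\theta(v-b)^2/2$ in expectation. A two-stage design of the following kind is used for one item in [15]. Set

$$\kappa=\Big(\frac k{\theta^2\eta T}\Big)^{1/3},\qquad \beta=5L+\lceil1/\kappa\rceil,\qquad m=\Big\lceil\frac{4k\beta^2}{\theta^2\eta}\Big\rceil .$$

> **Algorithm 2.**
>
> 1. In each of the first $\min\{m,T\}$ rounds, run a random offer. Afterwards announce the chosen set and the price.
> 2. Form a batch $B$ from these rounds, recording each bid $b$ as $(b-\eta)_+$.
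> 3. In each later round, run a random offer with probability $1/T$, and $\mathcal M(B,\beta)$ otherwise.

### 4.2 Truthfulness and Revenue Guarantees

**Theorem 13.** *Algorithm 2 has an exact PBE. In every PBE and at every history, bids are within $\eta$ of values, and after round $m$ they equal values. In particular, it is $\eta$-bid-approximate BIC.*

**Theorem 14.** *In every PBE, Algorithm 2 has loss $\tilde O\big(J\eta+(n^2Jk/(\eta T))^{1/3}\big)$. Taking $\eta=\min\{1,\sqrt{n/J}\,(k/T)^{1/4}\}$ gives loss $\tilde O(\sqrt{nJ}\,(k/T)^{1/4})$.*

Both theorems are proved in Appendix B.

## A Omitted Proofs for Sections 2 and 3

### A.1 Random Prices and Distribution Estimation

Write $F(c)=\theta+\Pi_r(c)=\sup_p f_c(p)$ and $Z(c)=\int_c^{c+1}f_c(p)^\beta\,dp$. Our choice of $L$ ensures that $2\beta^2/\theta\le e^L$.

**Lemma 15.**

*(a) The law $\pi_c$ is stochastically nondecreasing in $c$, and continuous in $c$ in total variation.*

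*(b) $(p-c)\pi_c(p)\le\beta+1$.*

*(c) $e^{-L}F^\beta\le Z\le F^\beta$, and $\mathbb E_{\pi_c}\big[(F/f_c)\,\mathbf 1\{f_c<e^{-3L/\beta}F\}\big]\le e^{-L}$.*

*(d) Both $\mathbb E_{\pi_c}[(p-c)r(p)]$ and $\int_c^1\mathbb E_{\pi_z}[r]\,dz$ equal $\Pi_r(c)\pm O(L/\beta)F(c)$.*

*Proof.* (a) Continuity follows from bounded convergence. For $c<c'$, on the common support,

$$\frac{f_{c'}(p)}{f_c(p)}=1-\frac{(c'-c)\,r(p)}{\theta+(p-c)r(p)} .$$

This is nondecreasing in $p$, because $r$ is nonincreasing. The support also moves to the right. So the likelihood ratio is monotone, which implies stochastic dominance.

(b) For $c\le z\le p$ we have $f_c(z)\ge\frac{z-c}{p-c}f_c(p)$. Integrating the $\beta$-th power gives $Z\ge f_c(p)^\beta(p-c)/(\beta+1)$.

(c) Clearly $\theta^\beta\le Z\le F^\beta$. If $\Pi_r(c)\le\theta/\beta$, then $F^\beta\le e\theta^\beta\le eZ$. Otherwise, prices approaching the supremum have $p-c\ge\theta/\beta$, and (b) gives $Z\ge F^\beta\theta/(\beta(\beta+1))\ge e^{-L}F^\beta$. On the set in the indicator, $\pi_c\le e^{-2L}$ and $F/f_c\le2/\theta\le e^L$. That set has length at most 1.

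(d) By (c), $(1-e^{-L})e^{-3L/\beta}F\le\mathbb E_{\pi_c}f_c\le F$. Subtracting $\theta$ proves the first claim.

For the second, write $Z(z)=\theta^\beta+\int_z^1(f_z^\beta-\theta^\beta)\,dp$ and let $N=Z^{1/\beta}$. Differentiating gives $-N'(z)=\mathbb E_{\pi_z}[rN/f_z]$. By (c),

$$e^{-L/\beta}\,\mathbb E_{\pi_z}r\ \le\ -N'(z)\ \le\ e^{3L/\beta}\,\mathbb E_{\pi_z}r+e^{-L}.$$

Integrate over $[c,1]$, and use $N(1)=\theta$, $e^{-L/\beta}F(c)\le N(c)\le F(c)$ and $e^{-L}\le\theta/\beta$. $\square$

*Proof of Lemma 6.* The condition $P_i(c)<b$ is equivalent to $\pi_{i,c}([0,b])>\xi_i$. The left side is continuous and nonincreasing in $c$, and it vanishes at $c=1$. Hence $\psi_i(b)>c$ exactly when $b>P_i(c)$. So bidder $i$ faces a price that does not depend on her bid. At most $J$ bidders can have $\psi_i>C_i$.

Since $P_i(c)$ has density $\pi_{i,c}$, we obtain (1). Its right side is continuous in $c$, which rules out positive atoms. $\square$

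*Proof of Lemma 8.* By the quantile coupling, $r(p)=\hat F(q(p))$, where $\hat F$ is the empirical distribution function of $s$ uniform variables. By Bernstein's inequality,

$$|\hat F(u)-u|\le2\sqrt{uL/s}+2L/s$$

at all multiples $u$ of $1/s$, except with probability $2se^{-2L}\le e^{-L}$. By monotonicity, the error at any $u\in[0,1]$ is then at most $2\sqrt{uL/s}+5L/s\le\alpha_s(\theta+u)$. $\square$

### A.2 Revenue of the Smooth Auction

*Proof of Lemma 7.* Let $\gamma=\alpha+L/\beta$. Since $\mathrm{OPT}\le J$, we may assume that $\gamma$ is below a small constant.

Independently for each $i$, couple $v_i$ with a variable $\tilde v_i\le v_i$ whose tail is $\min\{q_i,r_i\}$. Let $\tilde\psi_i\le\psi_i$ be their scores under the same seed. By (1),

$$g_i(c):=\mathbb E(\tilde\psi_i-c)_+=\int_c^1\mathbb E_{\pi_{i,z}}\min\{q_i,r_i\}\,dz .$$

The first hypothesis gives $(1-\alpha)r_i-\alpha\theta\le\min\{q_i,r_i\}\le r_i$. Lemma 15(d) then yields

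$$g_i(c)=\Pi_{r_i}(c)\pm O(\gamma)\big(\theta+\Pi_{r_i}(c)\big),\tag{3}$$

$$\mathbb E_{\pi_{i,c}}[(p-c)q_i(p)]\ge(1-O(\gamma))\,g_i(c)-O(\gamma\theta).\tag{4}$$

*From revenue to scores.* Let $\tau$ be the $(J+1)$-th largest of the $\psi_i$. A winner has $C_i=\tau$. A loser has $\tilde\psi_i\le\psi_i\le\tau\le C_i$. Therefore

$$\sum_i(\tilde\psi_i-C_i)_+=\sum_i(\tilde\psi_i-\tau)_+\le J .$$

If $\tau>0$, there are almost surely exactly $J$ winners. So the winners' values of $C_i$ sum to $J\tau$.

Split each payment as $(P_i(C_i)-C_i)+C_i$. Since $C_i$ is independent of $(v_i,\tilde v_i,\xi_i)$, (4) shows that the revenue is at least

$$\mathbb E\Big[\sum_i(\tilde\psi_i-\tau)_++J\tau\Big]-O(\gamma J)\ \ge\ \mathbb E\,\mathrm{top}(\tilde\psi)-O(\gamma J).$$

*From scores to virtual values.* The second hypothesis gives $\Pi_{r_i}(c)\ge(1-\alpha)\Pi_{q_i}(c+y)-\alpha\theta$. By (3) and Theorem 2, for some $\gamma'=O(\gamma)$,

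$$g_i(c)\ge(1-\gamma')\,\mathbb E(\phi_i-y-c)_+-\gamma'\theta .$$

Let $X_i$ be independent Bernoulli variables with mean $1-\gamma'$. For nonnegative $z$ we have $\mathrm{top}(z)=\mathrm{top}(0,z_{-i})+(z_i-c)_+$, where $c$ is the $J$-th largest entry of $z_{-i}$. So replacing $\tilde\psi_i$ by $X_i(\phi_i-y)_+$ raises $\mathbb E\,\mathrm{top}$ by at most $\gamma'\theta$. After all $n$ replacements, the expectation is at least $(1-\gamma')(\mathrm{OPT}-yJ)$. Since $n\theta=J$, the lemma follows. $\square$

### A.3 Stability

*Proof of Lemma 9.* If two tails differ by at most $1/s$, their weights $f_c$ differ by a factor of at most $1+1/(s\theta)$. Their price densities therefore satisfy

$$e^{-\zeta}\le\pi'_c/\pi_c\le e^\zeta,\qquad \zeta=2\beta/(s\theta).\tag{5}$$

For (a) and (b), condition on $C_i=c$. The law of $C_i$ does not depend on column $i$. The bidder's utility is $\mathbb E_{\pi_c}S$, where $S(p)=\mathbb E(v_i-p)_+$ lies in $[0,S(c)]$.

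Interpolate linearly between the two empirical tails, with parameter $\lambda\in[0,1]$. Their difference is $\pm\mathbf 1_I/s$ almost everywhere. Hence

$$\Big|\frac d{d\lambda}\mathbb E_{\pi_c}S\Big|=\big|\mathrm{Cov}_{\pi_c}\big(S,\ \beta\,\partial_\lambda\ln f_c\big)\big|\le\frac{\beta S(c)}s\int_{I\cap[c,1]}\frac{(p-c)\pi_c(p)}{f_c(p)}\,dp.\tag{6}$$

(a) In (6), use $S(c)\le1$, $f_c\ge\theta$ and Lemma 15(b).

(b) The inequality $q_i\le4r+\theta$ holds along the whole interpolation. Also $r(z)\le\min\{1,\Pi_r(c)/(z-c)\}$ for $z>c$. Therefore

$$S(c)=\int_c^1q_i\le\theta+4\big(\theta+\Pi_r(c)\ln(1/\theta)\big)\le5LF(c).$$

Since $e^{3L/\beta}\le2$, Lemma 15(c) bounds (6) by

$$\frac{5\beta L}s\Big(2\int_{I\cap[c,1]}(p-c)\pi_c(p)\,dp+e^{-L}\Big).$$

By (5), passing to the density at $\lambda=0$ costs a factor of at most $e^{2/3}\le2$. On $I_1$ apply Lemma 15(b). On $I_2$ use $p-c\le1$. Averaging over $C_i$ gives the claim.

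(c) The law $\mu_B$ has no atoms, and $\mu_B([0,z])$ is the probability of winning with bid $z$. By (5), changing the entry in column $i$ changes this probability by at most $1-e^{-\zeta}\le\zeta$.

For the other columns, condition on $\psi_i(z)=c>0$; a score of zero never wins. She wins exactly when the number $N$ of rivals with score at least $c$ is below $J$. This number is a sum of independent Bernoulli variables. By (1) and (5), their means $a_l$ change by factors between $e^{-\zeta}$ and $e^{\zeta}$. Interpolate the nonzero means geometrically. The derivative of $\Pr[N<J]$ has absolute value at most

$$\zeta\sum_{l\ne i}a_l\Pr[N_{-l}=J-1]=\zeta J\Pr[N=J]\le\zeta J,$$

where $N_{-l}$ omits rival $l$. In total, $\mu_B([0,z])$ changes by at most $2J\zeta=4n\beta/s$. The measure of an interval changes by at most twice this. $\square$

### A.4 Truthfulness of Algorithm 1

*Proof of Theorem 10.* Round-wise truthfulness follows from Lemma 6. Consider a bidder from population $i$ in round $t$ of phase $(s,j)$. She has value $v$ and bids $b$. Let $I$ be the interval between them, and write $\beta=\beta(s)$.

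If $s$ is inactive or the phase is never completed, her bid has no later effect. If $j=0$, each later round uses this phase with probability at most $w_1$, so she gains at most $k2^{1-L}\le\eta$. Assume from now on that none of these cases applies.

**What she knows.** Call a batch of phase $(s,j-1)$ *exposed* if it contains one of her earlier rounds or was used in one. Each earlier round exposes at most one such batch, so fewer than $k$ are exposed. Condition on:

- the seller's coins before round $t$;
- her own values so far, and all bids in her earlier rounds;
- all bids before phase $(s,j-1)$;
- the contents of the exposed batches.

This information determines her history. Which batches are exposed depends only on the schedule and the coins. Under the conditioning, the rows of the unexposed batches are therefore independent draws from $\mathbf D$. So are the rows of the current phase, other than round $t$ and her earlier rounds.

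We bound her gain for every realization of this information. The bound then holds under her belief, which is a mixture of these conditional laws. At a history of probability zero, take any such mixture.

**Her future gain.** Let $B$ be the batch that will contain round $t$ if she bids $v$, and let $B'$ be the same batch if she bids $b$. Its other $s-1$ rows are sampled without replacement from the phase. Let $Y$ count her earlier rounds among them. Then $\mathbb EY\le k/G\le s/8$, where the last step holds because $s$ is active. By Hoeffding's inequality,

$$\Pr[Y\ge3s/8]\le e^{-s/8}\le e^{-L}.$$

Outside this event, at least $s/2$ rows are independent draws from $\mathbf D$. Since $s\theta\ge300L$, Lemma 8 applies to these rows with error parameter at most $1/2$. Their empirical tail $r^\circ$ then satisfies $q_i\le2r^\circ+\theta$, and $r^\circ\le2r$ in both batches. So the hypothesis of Lemma 9(b) fails with probability at most $2e^{-L}$.

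Each later round uses her batch with probability at most $w/G$, where $w=\min\{1,2w_j\}$. Put $\varepsilon=20k\beta L/(Gs)\le7kL$. For any split $I=I_1\cup I_2$, her future gain is at most

$$w\varepsilon\big((\beta+1)|I_1|+\mathbb E\,\mu_B(I_2)\big)+\eta/2,\tag{7}$$

because $(\varepsilon+2k)e^{-L}\le9kLe^{-L}\le\eta/2$.

**The case $G=1$.** Take $I_1=\emptyset$. By (2), $\varepsilon\le\eta/2$. She gains nothing in the current round, so her total gain is at most $\eta$.

**The case $G=2k$.** Now $\varepsilon=10\beta L/s$. Let $I_1$ be the part of $I$ within distance $4\varepsilon$ of $v$, and let $I_2$ be the rest. Then $(\beta+1)|I_1|\le5\beta\varepsilon$.

Let $\bar\mu$ be the average of $\mu_{B^*}$ over a batch $B^*$ of $s$ independent draws from $\mathbf D$. Resampling $1+Y$ rows turns $B$ into such a batch, and $\mathbb EY\le1/2$. By Lemma 9(c),

$$\mathbb E\,\mu_B(I_2)\le\bar\mu(I_2)+12n\beta/s\le\bar\mu(I_2)+n\varepsilon .$$

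Thus (7) is at most

$$2w_j\varepsilon\,\bar\mu(I_2)+\varepsilon^2(5\beta+n)+\eta/2 .$$

With probability at least $w_j/2$, the current round uses an unexposed batch of phase $(s,j-1)$. Her price then has law exactly $\bar\mu$. The misreport costs at least $4\varepsilon$ whenever her price lies in $I_2$, and it never helps in the current round. Its immediate cost is therefore at least $2w_j\varepsilon\,\bar\mu(I_2)$.

This cancels the first term. By (2), her net gain is at most

$$500\beta^2L^2(\beta+n)/s^2+\eta/2\le\eta .\qquad\square$$

### A.5 The Lower Bound

*Proof of Theorem 12.* It suffices to prove the two terms separately.

**The incentive term.** Give each population $i\le J$ value $1$ with probability $\rho_i$ and value $1/2$ otherwise. Give all other populations value $0$. Then $\mathrm{OPT}=\sum_{i\le J}\max\{1/2,\rho_i\}$, and the loss is a sum of $J$ losses, one per population. Suppose the total is at most $J\delta/3$ for all choices of the $\rho_i$, where $0<\delta\le1/200$. We bound $\delta$ from below.

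*One round.* Fix $i\le J$ and write $\rho=\rho_i$. Let $x_t(v)$ and $u_t(v)$ be population $i$'s allocation probability and utility at value $v$ in round $t$, averaged over everything else under truthful play. By the payment identity [13], $x_t$ is nondecreasing, and bidding $b\le v$ costs

$$\Gamma_t(v,b)=\int_b^v\big(x_t(z)-x_t(b)\big)\,dz$$

in that round. Put $a_t=x_t(1/2)$ and $\Gamma_t=\Gamma_t(1,1/2)$. Then $u_t(1)=u_t(1/2)+a_t/2+\Gamma_t$. The population's expected utility $V_t$ and loss $\ell_t$ satisfy

$$V_t=u_t(1/2)+\rho\Gamma_t+\rho a_t/2,\tag{8}$$

$$\ell_t\ge u_t(1/2)+\rho\Gamma_t+(\rho-\tfrac12)_+\,a_t+(\tfrac12-\rho)_+(1-a_t).\tag{9}$$

For (9), write revenue as welfare minus $V_t$ and use $x_t(1)\le1$. All terms in (9) are nonnegative.

*Influence is limited.* Let $W_t(b)$ be population $i$'s total expected utility after round $t$, given that it bids $b$ in round $t$. Split the later rounds into at most $K=\lceil T/(k-1)\rceil\le3T/k$ sets of size at most $k-1$. For each set, some schedule has a bidder who first appears at $t$ and returns in exactly that set. The seller's behavior does not depend on the schedule. Summing these bidders' incentive constraints gives

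$$W_t(b)-W_t(v)\le K\big(\eta+\Gamma_t(v,b)\big)\qquad\text{for }b\le v.\tag{10}$$

If Definition 3 is imposed only for values in the support, (10) still holds: mix in a uniform distribution and let its weight tend to zero.

Fix an integer $M\ge1$. Set $d_0=0$, $d_1=\eta/2$ and $d_{j+1}=\min\{(1+1/M)d_j,\ 1/2\}$. The points $z_j=1-d_j$ descend from $1$ to $1/2$ in at most $2+M\log_2(1/\eta)$ steps. The first step has cost $\Gamma_t(z_0,z_1)\le\eta/2$. The other steps have total cost at most

$$\frac1M\sum_{j\ge1}d_j\big(x_t(z_j)-x_t(z_{j+1})\big)\le\frac{\Gamma_t}M .$$

The last inequality follows by integrating $x_t(z)-x_t(1/2)\ge\sum_j\mathbf 1\{z\ge z_j\}(x_t(z_j)-x_t(z_{j+1}))$ over $[1/2,1]$. Applying (10) at each step gives

$$W_t(1/2)-W_t(1)\le K(3M\Lambda\eta+\Gamma_t/M).$$

Let bars denote averages over $t$. Differentiate in $\rho$ through each of population $i$'s independent draws:

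$$\frac{d\bar V}{d\rho}=\frac1T\sum_t\big[u_t(1)-u_t(\tfrac12)+W_t(1)-W_t(\tfrac12)\big]\ge-K\big(3M\Lambda\eta+\bar\Gamma/M\big).\tag{11}$$

*Learning requires influence.* Let $\rho_\pm=1/2\pm20\delta$, so $\rho_\pm\in[0.4,0.6]$. Draw the $\rho_i$ independently. With probability $1/3$ each, $\rho_i$ is $\rho_-$, is $\rho_+$, or is uniform between them. Some population $i$ has expected loss at most $\delta/3$. From now on, average all quantities over the other populations' parameters, which preserves (8), (9) and (11). Then $\bar\ell\le\delta$ at $\rho_-$, at $\rho_+$, and on average between them.

By (8) and (9):

- At $\rho_-$ we have $\bar a\ge19/20$, so $\bar V\ge0.19$.
- At $\rho_+$ we have $\bar a\le1/20$, so $\bar V\le\delta+0.015\le0.02$.
- The average of $\bar\Gamma$ over $[\rho_-,\rho_+]$ is at most $3\delta$.

Integrating (11) over this interval gives

$$0.17\le40\delta K(3M\Lambda\eta+3\delta/M).$$

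Choose $M=\lceil\sqrt{\delta/(\Lambda\eta)}\,\rceil$. Then $\delta K(\Lambda\eta+\sqrt{\delta\Lambda\eta})=\Omega(1)$. Hence $\delta=\Omega(k/(\eta T\Lambda))$ or $\delta=\Omega(\Delta/\Lambda^{1/3})$, as required. Letting $\eta\to0$ gives the claim about exact incentive compatibility.

**The statistical term.** Let $\delta=c\min\{1,(\theta T)^{-1/2}\}$ for a small constant $c$, and draw independent uniform signs $\sigma_i$. Give population $i$ value $1$ with probability $\theta(1+\sigma_i\delta)/4$, value $1/2$ with probability $\theta(1-\sigma_i\delta)/4$, and value $0$ otherwise. The virtual values at $1$ and $1/2$ are $1$ and $-\sigma_i\delta/(1-\sigma_i\delta)$. The loss is at least the expected shortfall in virtual surplus [13].

By Markov's inequality, with probability at least $\theta/16$, bidder $i$ has value $1/2$ and fewer than $J$ rivals have positive values. She should then be served exactly when $\sigma_i=-1$. Each wrong decision costs at least $\delta/2$. These costs add, because supply does not bind.

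Flipping $\sigma_i$ changes the law of all past bids by $O(T\theta\delta^2)=O(c^2)$ in KL divergence. By Pinsker's inequality, the decision is wrong with probability at least $1/4$. The loss is therefore $\Omega(n\theta\delta)=\Omega(\min\{J,\sqrt{nJ/T}\})$. $\square$

## B Omitted Proofs for Section 4

If $m\ge T$, every round is a random offer, and backward induction shows that bidding is truthful. In that case $\kappa=\Omega(L^{-2})$, so the revenue bound is trivial. We assume $m<T$, which implies $\beta\le T$ and $\kappa\le1$.

### B.1 Truthfulness of Algorithm 2

*Proof of Theorem 13.* Consider any PBE. After round $m$ the auction is fixed and strictly truthful. By backward induction, every bid in those rounds is truthful at every history, whatever the beliefs.

Now take a round $t\le m$, a value $v$, and a bid $b$ with $d=|b-v|>\eta$. The bidder can instead bid $v$ and then behave until round $m$ as if she had bid $b$. The announcement lets her compute the outcome she would have seen. No other bidder's observations through round $m$ change. So all other bids in those rounds stay the same, including her own later ones.

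The batch changes in one entry, by at most $d$. She gains $\theta d^2/2$ in round $t$. By Lemma 9(a), her loss after round $m$ is at most

$$\frac{2k\beta^2d}{m\theta}\le\frac{\theta\eta d}2<\frac{\theta d^2}2 .$$

This holds under every belief. So no sequentially rational strategy puts positive probability on such bids.

For existence, fix truthful play after round $m$. Consider the auxiliary game in which each bidder chooses the joint law of her values and bids through round $m$. Each value must have law $D_i$ and be independent of her earlier values and bids. These laws form a nonempty, convex, weakly compact set.

Her payoff is the expectation, under the product of the chosen laws, of a continuous function. Indeed, a random offer yields $\theta(vb-b^2/2)$. The function $U(B)$ is Lipschitz in her own column by Lemma 9(a). It is continuous in the other columns, because the rivals' score laws vary weakly continuously by (1), and her utility is continuous in $C_i$ by Lemma 15(a).

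A game with compact convex strategy sets in locally convex Hausdorff spaces, and with continuous payoffs that are affine in each player's own strategy, has a Nash equilibrium [7]. Fix one, and implement each law by its conditional bid distributions, ignoring the announcements.

Through round $m$, a bidder's observations carry no information about others' bids. She therefore faces a finite-horizon dynamic program with compact action sets and continuous payoffs. Her equilibrium strategy chooses optimal bids almost surely. On the remaining histories, replace it by a measurable optimal choice. This changes no law and makes her strategy sequentially rational everywhere. With Bayesian beliefs and truthful play after round $m$, we obtain a PBE. $\square$

### B.2 Revenue Analysis for Algorithm 2

*Proof of Theorem 14.* By Theorem 13, each recorded entry lies in $[v-2\eta,v]$, where $v$ is the true value. Let $\hat q_i$ be the empirical tail of the first $m$ true values, and let $r_i$ be the recorded tail. Then

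$$\hat q_i(p+2\eta)\le r_i(p)\le\hat q_i(p).$$

The true values are independent in any equilibrium. By Lemma 8, except with probability $ne^{-L}$, Lemma 7 applies with $y=2\eta$ and $\alpha=\alpha_m\le3\sqrt L/\beta$.

The expected number of random offers is at most $m+1=O(L^2\kappa T)$. The loss is therefore

$$O\big(J(L^2\kappa+\eta+L/\beta+ne^{-L})\big)=\tilde O(J\eta+J\kappa).$$

Finally, $J\kappa=(n^2Jk/(\eta T))^{1/3}$, and substituting the stated $\eta$ gives the second bound. $\square$
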